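\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\J}{\operatorname{J}}
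\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{The Price of Nonuniqueness and Nonlinearity\\ in the Linear Convergence of Resolvent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the best worst-case $R$-linear convergence factor of deterministic methods that evaluate the resolvent $\J_{cA}$ of a maximally monotone operator on an infinite-dimensional Hilbert space, under global metric subregularity with constant $\kappa$. The proximal point algorithm has the same worst-case factor whether or not the zero is assumed to be unique, and its worst case is linear. We prove that both properties fail for the optimal factor. If $\kappa\geq4c$, an explicit two-step method is strictly faster on operators with a unique zero than any method can be on all subregular operators. If $\kappa\geq60c$, affine operators are in turn strictly easier than operators with a unique zero. These separations concern the constant $\nu$ in a factor $\exp(-\nu c/\kappa)$, and they rest on two nonlinear lower bounds. We also show that, on the subregular class, the proximal point algorithm is asymptotically optimal as $c/\kappa\to\infty$.
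\end{abstract}

\section{Introduction}\label{sec:intro}

In all that follows,
\[
\text{$\HH$ denotes a real Hilbert space,}
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$.

Consider a maximally monotone operator $A:\HH\to2^{\HH}$ that has a zero. The exact \emph{generalized proximal point algorithm} looks for one by means of the resolvents $\J_{cA}:=(\Id+cA)^{-1}$:
\begin{equation}\label{eq:GPPA}
(\forall k\in\NN)\quad x_{k+1}=(1-\lambda_k)x_k+\lambda_k\J_{c_kA}x_k.
\end{equation}
Its linear convergence is usually derived from one of two hypotheses. The first is Lipschitz continuity of $A^{-1}$ at $0$, which includes uniqueness of the zero \cite{Rockafellar,TaoYuan,GuYang}. The second is metric subregularity, which does not \cite{Luque,Leventhal}. Ouyang \cite{Ouyang} treats both, obtains a smaller factor when the zero is unique \cite[Remark~3.5]{Ouyang}, and asks how the hypotheses are related \cite[Question~3.8]{Ouyang}. To compare them, fix $\kappa>0$ and define three classes $\cA_\kappa\subseteq\cL_\kappa\subseteq\cS_\kappa$.
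\begin{itemize}
\item $\cS_\kappa$ consists of the maximally monotone $A$ such that $\zer A\neq\varnothing$ and
\begin{equation}\label{eq:EB}
(\forall(x,u)\in\gra A)\quad\dist(x,\zer A)\leq\kappa\norm u.
\end{equation}
\item $\cL_\kappa$ consists of the $A\in\cS_\kappa$ with exactly one zero.
\item $\cA_\kappa$ consists of the $A\in\cL_\kappa$ whose graph is an affine subspace.
\end{itemize}

Let $c_k\equiv c$ and $t:=\kappa/c$. With its best relaxation, \eqref{eq:GPPA} has the worst-case factor $t/\sqrt{1+t^2}$ on each of these classes (\hyperref[rem:known]{Remark~\ref*{rem:known}}). For large $t$ this is far from optimal. Restarting the accelerated method of \cite{Kim,Lieder} gives the factor $\exp(-(e^{-1}+o(1))/t)$, and the order $1/t$ of the exponent cannot be improved; see \cite{Applegate,LuYang,ParkRyu} for restarts and lower bounds, and \cite{BravoCominettiLee,JiaShehuYao} for related minimax results. The lower bounds known to us for these classes come from affine operators. Such operators are exact worst cases for nonexpansive and for contractive fixed-point problems \cite{ParkRyu}.

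\emph{We ask whether the three hypotheses allow the same speed of convergence once an algorithm may use the resolvent in any way it likes.}

They do not. Let $\HH$ be infinite-dimensional, and let $\rho_\cS(t)$, $\rho_\cL(t)$, $\rho_\cA(t)$ be the best worst-case $R$-linear factors per evaluation of $\J_{cA}$, taken over all deterministic methods (Definition~\ref{def:method}). Our main results are the following.
\begin{itemize}
\item[\textbf{R1:}] For every deterministic method and all coefficients with $\sum_kc_k=\infty$, some $A\in\cS_\kappa$ forces
\[
(\forall k\in\NN)\quad\dist(x_k,\zer A)\geq\exp\Big(-\frac{\nu_1}{\kappa}\sum_{j<k}c_j\Big)\dist(x_0,\zer A)>0,
\]
where $\nu_1\approx0.5917$ (Theorem~\ref{thm:lower}).

\item[\textbf{R2:}] Adding one correction term to \eqref{eq:GPPA} gives, on $\cL_\kappa$, the factor $\exp(-(\nu_0+o(1))/t)$ as $t\to\infty$, where $\nu_0\approx0.6006$ (Theorem~\ref{thm:twostep}). The coefficients are constant and depend on $t$. For $t>3$, no deterministic method has a factor below $\exp(-\nu_2/(t-3))$ on $\cL_\kappa$, where $\nu_2\approx0.7271$ (Theorem~\ref{thm:lower}).

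\item[\textbf{R3:}] The optimal factors are strictly ordered (Theorem~\ref{thm:main}):
\[
\rho_\cL(t)<\rho_\cS(t)\ \text{ if }t\geq4,\qquad
\rho_\cA(t)<\rho_\cL(t)\ \text{ if }t\geq60,\qquad
\rho_\cA(t)<\rho_\cS(t)\ \text{ for all }t>0.
\]
Moreover, $\rho_\cS(t)$ is asymptotic to the proximal point factor as $t\to0$.
\end{itemize}

Thus, for $t\geq4$, no algorithm can remove the loss caused by nonuniqueness. Also, an analysis of linear examples cannot identify $\rho_\cS(t)$ for any $t$. We determine $\rho_\cA$ exactly, but for $\rho_\cS$ and $\rho_\cL$ we obtain only bounds at each fixed $t$. The closest separations that we know concern other oracles: quadratics are not the hardest smooth strongly convex functions \cite{DroriTaylor}, and quadratic min-max problems are easier than the corresponding variational inequalities \cite{ShugartAltschuler}.

Section~\ref{sec:prelim} sets up the model and proves two integral inequalities. Section~\ref{sec:subreg} uses them to build subregular operators whose resolvents reveal the zeros slowly. Section~\ref{sec:twostep} analyzes the two-step method. Section~\ref{sec:optimal} compares the optimal factors, and Section~\ref{sec:conclusion} lists open questions.

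As for notation, $\NN:=\{0,1,2,\ldots\}$, $\gra A$ is the graph of $A$, $\zer A:=A^{-1}(0)$, and $\dist$ denotes distance. We write $\xi_+:=\max\{\xi,0\}$, coordinatewise for sequences. The standard basis of $\ell^2$ is $(e_j)$, and $\ell^2_+$ is the cone of nonnegative sequences. Other terminology follows \cite{BC}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Resolvents of monotone operators}

\begin{fact}[{\cite[Chapters~4 and~23]{BC}}]\label{fact:resolvent}
Let $A$ be maximally monotone and let $\gamma>0$.
\begin{enumerate}
\item $\J_{\gamma A}$ is firmly nonexpansive and $\gra(\gamma A)=\{(\J_{\gamma A}x,\,x-\J_{\gamma A}x):x\in\HH\}$.
\item A map $J:\HH\to\HH$ is the resolvent of a maximally monotone operator if and only if $2J-\Id$ is nonexpansive.
\item If $(x,u)\in\gra A$, then $\norm{x-\J_{\gamma A}x}\leq\gamma\norm u$.
\item The curve $\gamma\mapsto\J_{\gamma A}x$ is continuous. If $\zer A\neq\varnothing$, it converges strongly to the projection of $x$ onto $\zer A$ as $\gamma\to\infty$.
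\end{enumerate}
\end{fact}

\subsection{Resolvent methods}

\begin{definition}\label{def:method}
A \emph{resolvent method} with positive coefficients $(c_k)_{k\in\NN}$ is a sequence of arbitrary maps $\Phi_k:\HH^{k+2}\to\HH$. Applied to $A$ and $x_0$, it generates
\[
x_{k+1}=\Phi_k(x_0,\J_{c_0A}x_0,\ldots,\J_{c_kA}x_k).
\]
For infinite-dimensional $\HH$, $c_k\equiv c$, and $t=\kappa/c$, set
\[
\rho_\cS(t):=\inf_{(\Phi_k)}\ \sup_{A\in\cS_\kappa,\ x_0\in\HH}\ \limsup_{k\to\infty}\dist(x_k,\zer A)^{1/k}.
\]
Define $\rho_\cL(t)$ and $\rho_\cA(t)$ in the same way from $\cL_\kappa$ and $\cA_\kappa$.
\end{definition}

The maps $\Phi_k$ may depend on $\kappa$, and no linear span condition is imposed. Replacing $A$ by $cA$ shows that the three factors depend on $\kappa$ and $c$ only through $t$.

The next lemma is a form of the resisting oracle argument of Nemirovski and Yudin \cite{NY}; see also \cite{ParkRyu}. For $I\in\{\NN,\mathbb Z\}$ and $k\in\NN$, let $E_k$ be the closed span of $\{e_j:j\in I,\ j<k\}$ in $\ell^2(I)$.

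\begin{lemma}\label{lem:chain}
Let $\HH$ be infinite-dimensional. Let $A$ be an operator on $\ell^2(I)$ in one of the classes $\cS_\kappa$, $\cL_\kappa$, $\cA_\kappa$, and suppose that
\[
(\forall k\in\NN)\quad\J_{c_kA}(E_k)\subseteq E_{k+1}.
\]
For every resolvent method on $\HH$ with coefficients $(c_k)$ and every $x_0\in\HH$, there is an operator $\widetilde A$ on $\HH$ in the same class for which the iterates satisfy
\[
\dist(x_0,\zer\widetilde A)=\dist(0,\zer A)\quad\text{and}\quad(\forall k\in\NN)\ \ \dist(x_k,\zer\widetilde A)\geq\dist(E_k,\zer A).
\]
\end{lemma}

\begin{proof}
For a linear isometry $U:\ell^2(I)\to\HH$, define
\[
\gra\widetilde A:=\{(x_0+Uy,\ Ur+v):(y,r)\in\gra A,\ U^*v=0\}.
\]
This operator is monotone, and $\J_{\gamma\widetilde A}x=x_0+U\J_{\gamma A}U^*(x-x_0)$ for all $x\in\HH$ and $\gamma>0$. Hence it is maximally monotone. Since $\zer\widetilde A=x_0+U(\zer A)$ and $\norm{Ur+v}\geq\norm r$, it lies in the same class as $A$.

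We choose the vectors $u_j=Ue_j$ while running the method. If $I=\mathbb Z$, start with an orthonormal family $(u_j)_{j<0}$ whose orthogonal complement is infinite-dimensional. Given $(u_j)_{j<k}$ and $x_0,\ldots,x_k$, take a unit vector $u_k$ orthogonal to these $u_j$ and to $x_1-x_0,\ldots,x_k-x_0$. Put $\xi_k:=\sum_{j<k}\innp{x_k-x_0,u_j}e_j\in E_k$. Because $\J_{c_kA}\xi_k\in E_{k+1}$, the point $x_0+U\J_{c_kA}\xi_k$ is already defined. Use it as the resolvent value at $x_k$ to obtain $x_{k+1}$.

In the end $u_j\perp x_k-x_0$ for all $j\geq k$, so $U^*(x_k-x_0)=\xi_k$. The values used were therefore the true resolvent values of $\widetilde A$, and $\dist(x_k,\zer\widetilde A)\geq\dist(\xi_k,\zer A)$.
\end{proof}

\subsection{Two integral inequalities}

Define $\nu_1:=\sin\varphi$ and $\nu_2>0$ by the equations
\begin{equation}\label{eq:constants}
\varphi=\frac\pi4\cos\varphi,\quad0<\varphi<\frac\pi2,\qquad\quad
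\frac{\nu_2}2\Big(\frac\pi2+\arctan\nu_2\Big)+\ln\Big(\frac{\nu_2}2\sqrt{1+\nu_2^2}\Big)=0.
\end{equation}
By monotonicity, each equation has exactly one solution. Testing the first at $0.6335$ and the second at $0.73$ gives
\begin{equation}\label{eq:numerical}
\nu_1<0.592\quad\text{and}\quad\nu_2<0.73.
\end{equation}
Both inequalities below are proved by exhibiting a Bellman function.

\begin{lemma}\label{lem:skew}
Let $K$ be the bounded skew-adjoint operator on $L^2(0,\infty)$ given by
\[
(Kf)(s):=\int_0^\infty\operatorname{sgn}(s-s')\,e^{-|s-s'|}f(s')\,ds'.
\]
Then $\innp{g,Kf}\leq\nu_1\norm f\norm g$ for all nonnegative $f,g\in L^2(0,\infty)$.
\end{lemma}

\begin{proof}
Write $\nu:=\nu_1$. For $\chi\in[0,\pi/2]$ set
\[
z(\chi):=\nu+\cos\varphi\,\tan\big((\chi-\tfrac\pi4)\cos\varphi\big),\qquad\theta(\chi):=\chi-\arctan z(\chi).
\]
By \eqref{eq:constants}, $z$ increases from $0$ to $2\nu$. Moreover,
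\[
z'=1+z^2-2\nu z,\qquad\theta'=\frac{2\nu z}{1+z^2}.
\]
So $\theta$ maps $[0,\pi/2]$ bijectively onto $[0,\theta_1]$, where $\theta_1:=\pi/2-\arctan(2\nu)$. Define $u$ on $[0,\pi/2]$ by
\[
u(\theta(\chi)):=\frac{\nu}{1+z(\chi)^2},\qquad u(\theta):=\frac{\cos^2\theta}{4\nu}\quad\text{for }\theta\geq\theta_1.
\]
On $[0,\theta_1]$ we have $1+u'=2\nu z/(1+z^2)$, and hence
\begin{equation}\label{eq:HJ}
4u^2+(1+u')^2=4\nu u.
\end{equation}
At $\theta_1$ both definitions give $u=\nu/(1+4\nu^2)$ and $u'=-1/(1+4\nu^2)$. Thus $u$ is $C^1$.

For $W=(F,G)$ in the closed positive quadrant, with polar angle $\theta$, let $V(W):=|W|^2u(\theta)$ and $W^\perp:=(-G,F)$. The function $V$ is nonnegative, $C^1$, and homogeneous of degree two. We claim that
\begin{equation}\label{eq:bellman}
\innp{\nabla V(W)+W^\perp,w}\leq2\sqrt{\nu V(W)}\,|w|\quad\text{for every $w$ in the quadrant.}
\end{equation}
If $\theta\leq\theta_1$, then $\nabla V+W^\perp=2uW+(1+u')W^\perp$ has length $2\sqrt{\nu V}$ by \eqref{eq:HJ}. If $\theta\geq\theta_1$, then $V=F^2/(4\nu)$ and $\nabla V+W^\perp=(F/(2\nu)-G,\,F)$. Here the first coordinate is nonpositive and the second equals $2\sqrt{\nu V}$. This proves \eqref{eq:bellman}.

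Now let $w:=(f,g)$ and $W(s):=\int_0^se^{s'-s}w(s')\,ds'$. Then $W$ stays in the quadrant, $W'=w-W$, and Fubini's theorem gives
\[
\innp{g,Kf}=\int_0^\infty(gF-fG)\,ds=\int_0^\infty\innp{W^\perp,w}\,ds.
\]
By \eqref{eq:bellman} and homogeneity, almost everywhere,
\[
\frac{d}{ds}V(W)+\innp{W^\perp,w}\leq2\sqrt{\nu V(W)}\,|w|-2V(W)\leq\frac\nu2|w|^2.
\]
Since $V(W(0))=0$ and $V\geq0$, integration yields $\innp{g,Kf}\leq\frac\nu2(\norm f^2+\norm g^2)$. Normalizing $f$ and $g$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:obstacle}
Let $f:[s_0,s_1]\to[0,\infty[$ be absolutely continuous with $f(s_0)=e^{-s_0}$. Then
\[
\int_{s_0}^{s_1}(e^{-s}-f(s))_+^2\,ds\leq\frac{\nu_2^2}4\int_{s_0}^{s_1}f'(s)^2\,ds.
\]
\end{lemma}

\begin{proof}
Put $h:=\nu_2/2$ and $T:=h(\pi/2+\arctan2h)$. By \eqref{eq:constants}, $e^{-T}=h\sqrt{1+4h^2}$. For $u\in[0,T]$ let
\[
\eta(u):=\frac{1-e^{-u}\big(\cos(u/h)+h\sin(u/h)\big)}{1+h^2},\qquad m:=\eta+\eta'.
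\]
Differentiation gives $\eta'(u)=e^{-u}\sin(u/h)/h$ and $h^2(m+m')=1-\eta$. Also $\eta(0)=0$ and $\eta(T)=\eta'(T)=1$. As $T/h<\pi$, the function $\eta$ increases strictly from $0$ to $1$, and $m\geq0$. Define $v$ on $[0,1]$ by
\[
2v(\eta):=(1-\eta)^2+h^2m(m-2\eta).
\]
The derivative of the right side with respect to $u$ is $2\eta'\big(-(1-\eta)+h^2m'-h^2m\big)=-4h^2m\eta'$. Thus $v'(\eta)=-2h^2m\leq0$. Since $m(T)=2$, we have $v(1)=0$. Extended by zero on $[1,\infty[$, the function $v$ is nonnegative and Lipschitz continuous.

Let $V(s):=e^{-2s}v(e^sf(s))$. Where $e^sf(s)<1$, evaluate $m$ at the point $u$ with $\eta(u)=e^sf(s)$. Almost everywhere on this set,
\[
V'=-(e^{-s}-f)^2-h^2(me^{-s})^2-2h^2me^{-s}f'\leq-(e^{-s}-f)^2+h^2f'^2.
\]
On the complementary set $V=0$, so $V'=0$ almost everywhere there. Hence $V'+(e^{-s}-f)_+^2\leq h^2f'^2$ almost everywhere. Integrate, and use $V(s_0)=0\leq V(s_1)$.
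\end{proof}

\section{Metric Subregularity}\label{sec:subreg}

The operator $A$ is \emph{metrically subregular} at $\bar x\in\zer A$ with constant $\kappa$ if the inequality in \eqref{eq:EB} holds for the graph points with $x$ near $\bar x$. Its inverse is \emph{Lipschitz continuous at $0$} with modulus $\kappa$ if $\zer A=\{\bar x\}$ and the inequality holds for the graph points with $u$ near $0$. The second property implies the first \cite[Fact~3.7]{Ouyang}. The following short argument gives the converse asked for in \cite[Question~3.8]{Ouyang}, with the same constant. So the local hypotheses, like the global ones, differ only by uniqueness.

\begin{proposition}\label{prop:question}
Let $A$ be maximally monotone with $\zer A=\{\bar x\}$, and let $\kappa,\delta>0$. Suppose that $\norm{x-\bar x}\leq\kappa\norm u$ whenever $(x,u)\in\gra A$ and $\norm{x-\bar x}\leq\delta$. Then the same inequality holds whenever $(x,u)\in\gra A$ and $\norm u<\delta/\kappa$.
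\end{proposition}

\begin{proof}
Suppose that $(x,u)\in\gra A$, $\norm u<\delta/\kappa$, and $\norm{x-\bar x}>\delta$. By Fact~\ref{fact:resolvent}(iii)--(iv), the curve $x_\gamma:=\J_{\gamma A}x$ runs continuously from $x$ to $\bar x$. So $\norm{x_\gamma-\bar x}=\delta$ for some $\gamma>0$. The vector $(x-x_\gamma)/\gamma\in Ax_\gamma$ has norm at most $\norm u$. This gives $\delta\leq\kappa\norm u<\delta$, a contradiction.
\end{proof}

We now build the two hard operators. The zero set of the first is a translated orthant. Distance to this set counts only the coordinates that are too small, which is why an estimate for nonnegative functions is enough.

\begin{proposition}\label{prop:LCP}
Let $(\ell_k)_{k\in\NN}$ be positive with $\sum_k\ell_k=\infty$, and put $\tau_k:=\sum_{j<k}\ell_j$. There is an operator $A\in\cS_{\nu_1}$ on $\ell^2(\NN)$ with the following properties.
\begin{enumerate}
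\item $\J_{\ell_kA}(E_k)\subseteq E_{k+1}$ for every $k\in\NN$.
\item $\dist(E_k,\zer A)=e^{-\tau_k}\dist(0,\zer A)>0$ for every $k\in\NN$.
\item If $\ell_k\equiv\ell$, then also $A\in\cS_{\ell/(e^\ell-1)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set
\[
a_j:=\Big(\int_{\tau_j}^{\tau_{j+1}}e^{-2s}\,ds\Big)^{1/2},\qquad\phi_j(s):=a_j^{-1}e^{-s}\,\mathbf 1_{[\tau_j,\tau_{j+1}[}(s).
\]
Then $a\in\ell^2_+$, and the $\phi_j$ are nonnegative and orthonormal in $L^2(0,\infty)$. The matrix $B_{ij}:=\innp{\phi_i,K\phi_j}$ defines a bounded skew-adjoint operator on $\ell^2$, and
\begin{equation}\label{eq:B}
B_{ij}=a_i\ell_j/a_j\quad\text{for }i>j.
\end{equation}
Lemma~\ref{lem:skew} gives $\innp{p',Bp}\leq\nu_1\norm p\norm{p'}$ for $p,p'\in\ell^2_+$. Taking $p'=(Bp)_+$, we obtain
\begin{equation}\label{eq:positivepart}
(\forall p\in\ell^2_+)\quad\norm{(Bp)_+}\leq\nu_1\norm p.
\end{equation}
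Define $A$ by
\[
\gra A:=\{(a-Bp+n,\,-p):p,n\in\ell^2_+,\ \innp{p,n}=0\}.
\]
Its inverse is the sum of the continuous monotone map $r\mapsto a+Br$ and the normal cone operator of $-\ell^2_+$. Hence $A$ is maximally monotone. Its zero set is $a+\ell^2_+$, and
\begin{equation}\label{eq:LCPdistance}
\dist(a-Bp+n,\zer A)=\norm{(Bp-n)_+}\leq\norm{(Bp)_+}.
\end{equation}
Together with \eqref{eq:positivepart}, this shows that $A\in\cS_{\nu_1}$.

(i): Let $x\in E_k$. We have $\J_{\ell_kA}x=x+\ell_kp$ if and only if
\begin{equation}\label{eq:complementarity}
p\geq0,\qquad n:=x-a+(\ell_k\Id+B)p\geq0,\qquad\innp{p,n}=0.
\end{equation}
The restriction of this complementarity problem to the indices $0,\ldots,k$ has a solution, because its matrix is strongly monotone. Extend that solution $p$ by zeros and define $n$ as in \eqref{eq:complementarity}. By \eqref{eq:B}, $B_{kk}=0$, and $x_i=0$ for $i\geq k$,
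\[
(\forall i\geq k)\quad n_i=a_i\Big(\sum_{j\leq k}\frac{\ell_jp_j}{a_j}-1\Big).
\]
For $i=k$, the last summand comes from the term $\ell_k\Id$. Since $n_k\geq0$, it follows that $n_i\geq0$ for all $i>k$. So $p\in E_{k+1}$ solves \eqref{eq:complementarity}.

(ii): We have $\dist^2(E_k,a+\ell^2_+)=\sum_{j\geq k}a_j^2=e^{-2\tau_k}/2$ and $E_0=\{0\}$.

(iii): Here $B_{ij}=\ell e^{-\ell(i-j)}$ for $i>j$, and $B_{ij}\leq0$ otherwise. Young's convolution inequality gives $\norm{(Bp)_+}\leq\ell(e^\ell-1)^{-1}\norm p$ for $p\in\ell^2_+$. Apply \eqref{eq:LCPdistance}.
\end{proof}

The second operator has a unique zero. Its reflected resolvent is a shift followed by a projection onto a box.

\begin{proposition}\label{prop:box}
Let $t>3$ and $\gamma:=\nu_2/(t-3)$. There is an operator $A\in\cL_t$ on $\ell^2(\NN)$ whose zero is $\bar x=(e^{-\gamma j})_{j\in\NN}$ and which satisfies $\J_A(E_k)\subseteq E_{k+1}$ for every $k\in\NN$.
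\end{proposition}

\begin{proof}
Define $T:\ell^2\to\ell^2$ by
\[
(Tx)_0:=1,\qquad(Tx)_j:=\min\{(x_{j-1})_+,\,e^{-\gamma j}\}\quad(j\geq1).
\]
This map is nonexpansive, sends $E_k$ into $E_{k+1}$, and has $\bar x$ as its only fixed point. Let $A$ be the maximally monotone operator with $\J_A=(\Id+T)/2$. It remains to prove the error bound.

Every point of $\gra A$ has the form $(a+r,r)$, where $a=Tx$ and $x=a+2r$. Put $d:=\bar x-a$, so that $d\geq0$ and $d_0=0$. If $d_j>0$, then $a_j=(a_{j-1}+2r_{j-1})_+$. Since $a_{j-1}\geq0$, this gives
\begin{equation}\label{eq:increment}
|a_j-a_{j-1}|\leq2|r_{j-1}|\quad\text{whenever }d_j>0.
\end{equation}
Let $f$ interpolate the values $f(\gamma j)=a_j$ linearly, and let $\Omega$ be the union of the intervals $[\gamma(j-1),\gamma j]$ for which $d_j>0$. At the left endpoint $s$ of each component of $\Omega$ we have $f(s)=e^{-s}$. Apply Lemma~\ref{lem:obstacle} on each component, passing to the limit if the component is unbounded. With \eqref{eq:increment}, this yields
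\[
\int_\Omega(e^{-s}-f(s))_+^2\,ds\leq\frac{\nu_2^2}{\gamma}\norm r^2.
\]
If $d_j>0$ and $s\in[\gamma(j-1),\gamma j]$, then $d_j\leq(e^{-s}-f(s))_++2|r_{j-1}|$. The triangle inequality in $L^2(\Omega)$ now gives $\norm d\leq(\nu_2/\gamma+2)\norm r$. Therefore
\[
\norm{a+r-\bar x}\leq(\nu_2/\gamma+3)\norm r=t\norm r.\qedhere
\]
\end{proof}

\section{A Two-Step Generalized Proximal Point Algorithm}\label{sec:twostep}

In this section $\HH$ has any dimension. Fix $\kappa,c>0$, put $t:=\kappa/c$, and choose
\begin{equation}\label{eq:parameters}
0<\sigma<\min\{1,t\},\qquad b:=\frac{t-\sigma}{t+\sigma},\qquad q:=\frac{b^2+\sigma^2}{1+b^2\sigma^2},\qquad\lambda:=1+b-q.
\end{equation}
Then $0<b^2<q<1$. With $x_0\in\HH$ and $R_{-1}:=x_0$, iterate
\begin{equation}\label{eq:twostep}
x_{k+1}=(1-\lambda)x_k+\lambda\J_{cA}x_k+qb\,(\J_{cA}x_k-R_{k-1}),\qquad R_k:=2\J_{cA}x_k-x_k.
\end{equation}
Each step uses one resolvent evaluation. The analysis uses monotonicity between consecutive iterates, as in \cite{Kim,Lieder,ParkRyu}, and combines it with the error bound in a quadratic Lyapunov function, in the spirit of \cite{Lessard}.

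\begin{theorem}\label{thm:twostep}
There is a constant $C\geq1$, depending only on $t$ and $\sigma$, with the following property. Let $A$ be maximally monotone, let $\bar x\in\zer A$, and let $\delta\in\left]0,\infty\right]$. Suppose that
\[
\norm{x-\bar x}\leq\kappa\norm u\quad\text{whenever }(x,u)\in\gra A\text{ and }\norm{x-\bar x}\leq\delta.
\]
If $C\norm{x_0-\bar x}\leq\delta$, then the iterates \eqref{eq:twostep} satisfy
\[
(\forall k\in\NN)\quad\norm{x_k-\bar x}\leq Cq^{k/2}\norm{x_0-\bar x}.
\]
In particular, this holds for every $A\in\cL_\kappa$ and every $x_0$. The factor is
\begin{equation}\label{eq:factor}
\sqrt q=\exp\Big(-\artanh\Big(\frac{2t\sigma}{t^2+\sigma^2}\cdot\frac{1-\sigma^2}{1+\sigma^2}\Big)\Big).
\end{equation}
For $\sigma^2=\sqrt5-2$ and $t\to\infty$, it equals $\exp(-\nu_0/t+O(t^{-3}))$, where $\nu_0:=2\big(\frac{\sqrt5-1}2\big)^{5/2}$.
\end{theorem}

\begin{proof}
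Translate so that $\bar x=0$. Put $y_k:=\J_{cA}x_k$ and $r_k:=x_k-y_k\in cAy_k$. Then \eqref{eq:twostep} gives
\begin{equation}\label{eq:recursion}
x_{k+2}=(1+qb)y_{k+1}+(q-b)r_{k+1}-qb(y_k-r_k).
\end{equation}

\emph{Step 1: an identity.} Let $P:=(1+qb)/(1+b)$ and $Q:=(q-b)/(1-b)$. Direct calculation shows that
\begin{equation}\label{eq:PQ}
\begin{aligned}
P-Q&=\frac{(1-q)(1+b^2)}{1-b^2},&\qquad q-PQ&=\frac{b(1-q^2)}{1-b^2},\\
P^2-q&=\frac{(1-q)(1-qb^2)}{(1+b)^2},&q-Q^2&=\frac{(1-q)(q-b^2)}{(1-b)^2}.
\end{aligned}
\end{equation}
All four numbers are positive. By \eqref{eq:parameters}, $q-b^2=\sigma^2(1-qb^2)$ and $(1+b)/(1-b)=t/\sigma$. Hence $q-Q^2=t^2(P^2-q)$.

Define $w_k$ by the first equation below. The second then follows from \eqref{eq:recursion}:
\begin{equation}\label{eq:w}
\begin{aligned}
w_k&=y_{k+1}+r_{k+1}-b(Py_k-Qr_k),\\
w_{k+1}&=Py_{k+1}+Qr_{k+1}-qb(y_k-r_k).
\end{aligned}
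\end{equation}
Set
\[
D_k:=(P^2-q)\big(t^2\norm{r_k}^2-\norm{y_k}^2\big),\qquad M_k:=\innp{y_k,r_k},\qquad\Delta_k:=\innp{y_{k+1}-y_k,r_{k+1}-r_k}.
\]
Monotonicity gives $M_k\geq0$ and $\Delta_k\geq0$. The error bound gives $D_k\geq0$ whenever $\norm{y_k}\leq\delta$. When the squares of \eqref{eq:w} are expanded, the terms $\innp{y_k,y_{k+1}}$ and $\innp{r_k,r_{k+1}}$ cancel, leaving
\begin{align*}
q\norm{w_k}^2-\norm{w_{k+1}}^2
&=D_{k+1}-qb^2D_k+2(q-PQ)(M_{k+1}+qb^2M_k)\\
&\qquad-2qb(P-Q)\big(\innp{y_{k+1},r_k}+\innp{y_k,r_{k+1}}\big).
\end{align*}
The last bracket equals $M_k+M_{k+1}-\Delta_k$. With $\beta:=2b(1-q)(1-qb^2)/(1-b^2)>0$, the formulas \eqref{eq:PQ} turn this into
\begin{equation}\label{eq:identity}
q\norm{w_k}^2-\norm{w_{k+1}}^2=D_{k+1}-qb^2D_k+\beta(M_{k+1}-qM_k)+2qb(P-Q)\Delta_k.
\end{equation}
Let $V_k:=\norm{w_k}^2+D_k+\beta M_k$. We conclude that
\begin{equation}\label{eq:lyapunov}
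\norm{y_k}\leq\delta\quad\Longrightarrow\quad\norm{w_k}^2\leq V_k\ \text{ and }\ V_{k+1}\leq qV_k.
\end{equation}

\emph{Step 2: recovering the iterates from $(w_k)$.} Let
\[
N_1:=\begin{pmatrix}1&1\\P&Q\end{pmatrix},\qquad N_0:=\begin{pmatrix}P&-Q\\q&-q\end{pmatrix},\qquad v_k:=\begin{pmatrix}y_k\\r_k\end{pmatrix}.
\]
The matrix $N_1$ is invertible, and \eqref{eq:w} reads
\begin{equation}\label{eq:filter}
v_{k+1}=Gv_k+N_1^{-1}\begin{pmatrix}w_k\\w_{k+1}\end{pmatrix},\qquad G:=bN_1^{-1}N_0.
\end{equation}
By \eqref{eq:PQ},
\[
\det(zN_1-N_0)=-(P-Q)\Big(z^2-\frac{2b(1+q)}{1+b^2}z+q\Big).
\]
Since $b<\sqrt q<1$, we have $b/(1+b^2)<\sqrt q/(1+q)$. The two roots are therefore nonreal and have modulus $\sqrt q$. Thus $G$ is diagonalizable and $\norm{G^j}\leq C_1(b\sqrt q)^j$ for all $j$. Here and below, the constants depend only on $t$ and $\sigma$.

\emph{Step 3: induction.} Fact~\ref{fact:resolvent}(i) gives $\norm{v_k}\leq\norm{x_k}$. In particular $\norm{y_0}\leq\delta$ and $V_0\leq C_2^2\norm{x_0}^2$. Suppose that $\norm{y_j}\leq\delta$ for all $j\leq k$. By \eqref{eq:lyapunov}, $\norm{w_j}\leq C_2q^{j/2}\norm{x_0}$ for $j\leq k$. Solving \eqref{eq:filter} and summing a geometric series with ratio $b$, we get $\norm{v_k}\leq C_3q^{k/2}\norm{x_0}$. Since $x_{k+1}=w_k+b(Py_k-Qr_k)$, it follows that
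\[
\norm{y_{k+1}}\leq\norm{x_{k+1}}\leq Cq^{(k+1)/2}\norm{x_0},
\]
with $C\geq1$ independent of $k$. If $C\norm{x_0}\leq\delta$, the induction continues.

Finally,
\[
\frac{1-q}{1+q}=\frac{1-b^2}{1+b^2}\cdot\frac{1-\sigma^2}{1+\sigma^2}\quad\text{and}\quad\frac{1-b^2}{1+b^2}=\frac{2t\sigma}{t^2+\sigma^2},
\]
which is \eqref{eq:factor}. For $\sigma^2=\sqrt5-2$ we have $2\sigma(1-\sigma^2)/(1+\sigma^2)=\nu_0$.
\end{proof}

\begin{remark}\label{rem:twostep}
\leavevmode
\begin{enumerate}
\item With $z_{-1}:=x_0$, the iteration \eqref{eq:twostep} is equivalent to
\[
z_k=qz_{k-1}+(1-q)\J_{cA}x_k,\qquad x_{k+1}=(1-b)z_k+b(2\J_{cA}x_k-x_k).
\]
This is a Halpern iteration whose anchor is a running average. Moving anchors were studied for extragradient methods in \cite{Alcala}.
\item The method also helps when $t$ is not large. For $\kappa=c$ and $\sigma=\sqrt2-1$, its factor is $1/\sqrt3$, while the best worst-case factor of \eqref{eq:GPPA} is $1/\sqrt2$.
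\item The estimate also holds if $A\in\cS_\kappa$ and $\zer A$ is an affine subspace, with $\bar x$ the projection of $x_0$ onto $\zer A$. Indeed, monotonicity makes each $r_k$ orthogonal to $\zer A-\bar x$. By induction the same is true of $y_k-\bar x$, so $\dist(y_k,\zer A)=\norm{y_k-\bar x}$ and $D_k\geq0$.
\end{enumerate}
\end{remark}

\section{Optimal Linear Convergence Factors}\label{sec:optimal}

From now on, $\HH$ is infinite-dimensional.

\subsection{Lower bounds for nonlinear operators}

\begin{theorem}\label{thm:lower}
The following hold.
\begin{enumerate}
\item Let $\kappa>0$, let $x_0\in\HH$, and take any resolvent method whose coefficients satisfy $\sum_kc_k=\infty$. There is $A\in\cS_\kappa$ such that
\[
(\forall k\in\NN)\quad\dist(x_k,\zer A)\geq\exp\Big(-\frac{\nu_1}\kappa\sum_{j<k}c_j\Big)\dist(x_0,\zer A)>0.
\]
\item For every $t>0$, $\ \rho_\cS(t)\geq\max\{e^{-\nu_1/t},\ t/(1+t)\}$.
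\item For every $t>3$, $\ \rho_\cL(t)\geq e^{-\nu_2/(t-3)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $A_0$ be the operator of Proposition~\ref{prop:LCP} for $\ell_k:=\nu_1c_k/\kappa$. Then $A:=(\nu_1/\kappa)A_0$ lies in $\cS_\kappa$, and $\J_{c_kA}=\J_{\ell_kA_0}$. Apply Lemma~\ref{lem:chain}.

(ii): The first bound is (i) with $c_k\equiv c$. For the second, let $A_0$ be the operator of Proposition~\ref{prop:LCP} for $\ell_k\equiv\ell:=\ln(1+1/t)$. By part (iii) of that proposition, $\ell A_0\in\cS_t$. Lemma~\ref{lem:chain} with $c_k\equiv1$ gives $\rho_\cS(t)\geq e^{-\ell}=t/(1+t)$.

(iii): In Proposition~\ref{prop:box} we have $\dist(E_k,\zer A)=e^{-\gamma k}\norm{\bar x}$. Apply Lemma~\ref{lem:chain} with $c_k\equiv1$.
\end{proof}

\begin{remark}
Infinite dimension serves only to make one operator work for all $k$. For a fixed horizon $N$, end the partition in Proposition~\ref{prop:LCP} with the interval $[\tau_N,\infty[$. The same proofs give the bound in (i) for $k\leq N$ with an operator on $\RR^{2N+1}$ whose graph is a finite union of polyhedra.
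\end{remark}

\subsection{Affine operators}

On $\cA_\kappa$ the problem reduces to polynomial approximation. The conformal mapping technique is classical \cite{ENV} and was applied to games in \cite{Azizian}. A half-disc, which is the relevant set here, also appears in \cite{ShugartAltschuler}. We give the details because the comparison needs the exact value.

\begin{proposition}\label{prop:affine}
For $t>0$ and $\alpha:=\frac23\arctan(1/t)$,
\[
\rho_\cA(t)=\frac{\sin(\pi/3-\alpha)}{\sin(\pi/3+\alpha)}.
\]
\end{proposition}

\begin{proof}
Call the right side $\rho$, and take $c=1$. By Fact~\ref{fact:resolvent}, the resolvents of the operators in $\cA_t$ are the maps $x\mapsto\bar x+L(x-\bar x)$ with $L$ linear and
\begin{equation}\label{eq:L}
(\forall v)\quad\norm{Lv-\tfrac12v}\leq\tfrac12\norm v,\qquad\norm{Lv}\leq t\norm{v-Lv}.
\end{equation}
These inequalities persist under complexification. Let
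\[
\Lambda:=\{w\in\mathbb C:|w-\tfrac12|\leq\tfrac12,\ |w|\leq t|1-w|\}.
\]
The substitution $\zeta=w/(1-w)$ maps $\Lambda$ onto the half-disc $\{|\zeta|\leq t,\ \operatorname{Re}\zeta\geq0\}$. The map $\zeta\mapsto\big((t-i\zeta)/(t+i\zeta)\big)^{2/3}$, with arguments taken in $]0,3\pi/2[$, sends the complement of this half-disc in the Riemann sphere onto the upper half-plane. The points $w=\infty$ and $w=1$ go to $e^{2i\alpha}$ and $e^{2\pi i/3}$. Their pseudo-hyperbolic distance is
\[
\frac{|e^{2i\alpha}-e^{2\pi i/3}|}{|e^{2i\alpha}-e^{-2\pi i/3}|}=\rho.
\]
Let $\Psi(z)=\sum_{j\leq1}\psi_jz^j$, with $\psi_1>0$, map $\{|z|>1\}$ conformally onto $\mathbb C\setminus\Lambda$. By symmetry, the $\psi_j$ and $z_1:=\Psi^{-1}(1)$ are real. Conformal invariance of the pseudo-hyperbolic distance gives $|z_1|=1/\rho$.

\emph{Upper bound.} For $w\notin\Lambda$ and $\norm v=1$, \eqref{eq:L} implies
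\[
\norm{Lv-wv}\geq m(w):=\max\Big\{|w-\tfrac12|-\tfrac12,\ \frac{|w|-t|1-w|}{1+t}\Big\}>0.
\]
Boundary points of the spectrum are approximate eigenvalues, and $\mathbb C\setminus\Lambda$ is connected. Hence the spectrum of $L$ lies in $\Lambda$, and $\norm{(w-L)^{-1}}\leq1/m(w)$ off $\Lambda$.

The Faber polynomials $F_n$ of $\Lambda$ have degree $n$ and real coefficients, and $F_n/(\Psi^{-1})^n\to1$ locally uniformly off $\Lambda$ \cite{Gaier}. Fix $\varepsilon>0$ with $(1+2\varepsilon)\rho<1$, and put $p_n:=F_n/F_n(1)$ for large $n$. The Cauchy integral over $\Psi(\{|z|=1+\varepsilon\})$ gives $\norm{p_n(L)}\leq C_\varepsilon((1+\varepsilon)\rho)^n$, with $C_\varepsilon$ independent of $L$. Choose $n$ so that this is at most $((1+2\varepsilon)\rho)^n$. Since $p_n(1)=1$, the point $\bar x+p_n(L)(x-\bar x)$ is a known affine combination of $x,\J_Ax,\ldots,\J_A^nx$. Repeating this cycle of $n$ evaluations gives a method with factor at most $(1+2\varepsilon)\rho$.

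\emph{Lower bound.} Identify $e_j\in\ell^2(\mathbb Z)$ with the function $z^j$ on the unit circle. Let $L$ be multiplication by the boundary values of $\Psi$. These lie in $\Lambda$, so \eqref{eq:L} holds. Also $L(E_k)\subseteq E_{k+1}$. Take $\bar x:=(1-z/z_1)^{-1}$. The function $(1-\Psi(z))/(1-z/z_1)$ is bounded and analytic in $|z|>1$, so $\bar x-L\bar x\in E_1$. Thus the resolvent $x\mapsto\bar x+L(x-\bar x)$ maps $E_k$ into $E_{k+1}$. Since $\dist(E_k,\{\bar x\})=\rho^k\norm{\bar x}$, Lemma~\ref{lem:chain} gives $\rho_\cA(t)\geq\rho$.
\end{proof}

\subsection{Comparison of the three classes}

\begin{theorem}\label{thm:main}
The optimal factors of Definition~\ref{def:method} have the following properties.
\begin{enumerate}
\item $\rho_\cL(t)<\rho_\cS(t)$ for every $t\geq4$.
\item $\rho_\cA(t)<\rho_\cL(t)$ for every $t\geq60$.
\item $\rho_\cA(t)<\rho_\cS(t)$ for every $t>0$.
\item As $t\to0$, $\ \rho_\cS(t)/t\to1$ and $\rho_\cA(t)/t\to4/(3\sqrt3)$.
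\end{enumerate}
\end{theorem}

\begin{proof}
(i): Use Theorem~\ref{thm:twostep} with $\sigma=1/2$. Then $\rho_\cL(t)\leq\exp(-\artanh\omega)$, where
\[
t\omega=\frac{0.6}{1+t^{-2}/4}\geq0.6-0.15\,t^{-2}>0.59.
\]
Since $\artanh\omega\geq\omega+\omega^3/3$,
\[
t\artanh\omega\geq0.6-0.15\,t^{-2}+0.068\,t^{-2}>0.594.
\]
By \eqref{eq:numerical} and Theorem~\ref{thm:lower}(ii), $\rho_\cL(t)<e^{-0.594/t}<e^{-\nu_1/t}\leq\rho_\cS(t)$.

(ii): Proposition~\ref{prop:affine} gives
\begin{equation}\label{eq:affineexponent}
-\ln\rho_\cA(t)=2\artanh\Big(\frac{\tan\alpha}{\sqrt3}\Big)\geq\frac4{3\sqrt3}\arctan\frac1t.
\end{equation}
For $t\geq60$ the right side exceeds $0.769/t$, because $\arctan(1/t)\geq1/t-1/(3t^3)$. On the other hand, Theorem~\ref{thm:lower}(iii) and \eqref{eq:numerical} give
\[
-\ln\rho_\cL(t)\leq\frac{\nu_2}{t-3}<\frac{0.73}{0.95\,t}<\frac{0.769}t.
\]

(iii): If $t\geq1$, then $\arctan(1/t)\geq\pi/(4t)$. So \eqref{eq:affineexponent} gives $-\ln\rho_\cA(t)\geq\pi/(3\sqrt3\,t)>\nu_1/t$, and Theorem~\ref{thm:lower}(ii) applies. If $t<1$, put $\vartheta:=\frac23\arctan t=\pi/3-\alpha\in\left]0,\pi/6\right[$. Then
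\[
\frac1{\rho_\cA(t)}-\frac{1+t}t=\frac{\sqrt3}2\cot\vartheta-\cot\frac{3\vartheta}2-\frac12.
\]
The right side vanishes at $\vartheta=\pi/6$. Its derivative is negative on $]0,\pi/6]$, because there
\[
\frac{\sin(3\vartheta/2)}{\sin\vartheta}=2\cos\frac\vartheta2-\frac1{2\cos(\vartheta/2)}\geq\sqrt2.
\]
Hence $\rho_\cA(t)<t/(1+t)\leq\rho_\cS(t)$.

(iv): For $A\in\cS_\kappa$ and $y=\J_{cA}x$, firm nonexpansiveness and \eqref{eq:EB} give
\[
\dist^2(x,\zer A)\geq\dist^2(y,\zer A)+\norm{x-y}^2\geq(1+t^{-2})\dist^2(y,\zer A),
\]
which is the estimate of \cite[Theorem~3.1]{Leventhal}. Therefore $t/(1+t)\leq\rho_\cS(t)\leq t/\sqrt{1+t^2}$. The second limit follows from $\rho_\cA(t)=\sin\vartheta/\sin(2\pi/3-\vartheta)$.
\end{proof}

\begin{remark}\label{rem:known}
We compare these results with the known rates.
\begin{enumerate}
\item With $c_k\equiv c$ and $\lambda_k\equiv1$, \eqref{eq:GPPA} has factor at most $t/\sqrt{1+t^2}$ on $\cS_\kappa$, as recalled above. If $\kappa A$ is a skew-adjoint isometry, then $A\in\cA_\kappa$ and each step multiplies $\norm{x_k}^2$ by $1-\lambda_k(2-\lambda_k)/(1+t^2)\geq t^2/(1+t^2)$; compare \cite{TaoYuan,GuYang}. So the best worst-case factor of \eqref{eq:GPPA} is the same on all three classes. By Theorem~\ref{thm:main}(iv), it is asymptotically optimal on $\cS_\kappa$ as $c/\kappa\to\infty$, but not on $\cA_\kappa$.

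\item After $n$ evaluations, the method of \cite{Kim,Lieder} finds $(y,r)\in\gra(cA)$ with $\norm r\leq\dist(x_0,\zer A)/n$. Restarting at $y$ gives $\rho_\cS(t)\leq(t/n)^{1/n}$. Taking $n=\lceil et\rceil$ and collecting our bounds, we see that the cluster points of $-t\ln\rho(t)$ as $t\to\infty$ lie in the following ranges.
\[
\begin{array}{c|c|c}
\text{class}&\text{attainable}&\text{cannot be exceeded}\\\hline
\cS_\kappa&1/e\approx0.3679&\nu_1\approx0.5917\\
\cL_\kappa&\nu_0\approx0.6006&\nu_2\approx0.7271\\
\cA_\kappa&4/(3\sqrt3)\approx0.7698&4/(3\sqrt3)\approx0.7698
\end{array}
\]
On $\cL_\kappa$ and for large $t$, the exponent of \eqref{eq:twostep} is about $1.63$ times that of this restart guarantee. No resolvent method can improve it by a factor of $1.22$ or more.
\end{enumerate}
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Metric subregularity and Lipschitz continuity of the inverse at $0$ differ only by uniqueness of the zero, and the classical proximal point algorithm has the same worst-case factor under both. For deterministic resolvent methods in infinite dimension, they nevertheless have different optimal factors whenever $\kappa\geq4c$. Affine operators are never the worst case under subregularity, and for $\kappa\geq60c$ they are not the worst case among operators with a unique zero either.

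Several questions remain. We have not determined $\rho_\cS$ or $\rho_\cL$, and we do not know whether $-t\ln\rho_\cS(t)$ and $-t\ln\rho_\cL(t)$ converge as $t\to\infty$. The thresholds $4$ and $60$ come from our estimates, and both strict inequalities may hold for all $t>0$. It would also be useful to know whether the separations persist for randomized methods, and for the particular operators that splitting methods produce from linear programs.

\end{document}
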